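# On the Delay of Shared Access When Secondary Nodes Learn from Congestion Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a primary queue that shares a Rayleigh fading channel with a Poisson field of saturated secondary nodes in the whole plane. Powers are fixed, the pathloss exponent is $\alpha>2$, and the optimal Aloha access probability is below one. The secondary nodes are relocated every $T$ slots. They do not know their locations, and their only input is public feedback about the primary queue. They must achieve a fixed fraction of the maximum Aloha throughput, below one but above what idle slots provide. We ask how much delay they must add to the primary as $T$ grows. If the feedback tells whether the queue holds zero, one or more packets, the minimum added delay is of order
$$T^{-\frac{\alpha-2}{\alpha+2}}+(\eta/T)^{\frac{\alpha-2}{2\alpha}},$$
where $e^{-\eta}$ is the primary success probability without interference. Full knowledge of the queue does not improve this order, and one counter per node attains it. If the congestion threshold is two or more, or only busy/idle sensing is available, the order is $T^{-(\alpha-2)/(2\alpha)}$ up to a logarithmic factor, even without noise. Protocols that only tune a common access probability add a delay bounded away from zero.

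## 1 Introduction

Chen, Pappas, Kountouris and Angelakis [1] proposed a shared access protocol in which Poisson distributed secondary nodes react to the primary queue size $Q$. The nodes use one access probability when $Q=0$, another when $1\le Q\le M$, and are silent when $Q>M$. They are highly mobile, so every slot sees a new configuration. The outcome is a tradeoff between secondary throughput and primary delay.

If the nodes stay in place for a while, the same signal has a second use. A node close to the primary receiver will often have transmitted just before congestion is announced. It can therefore discover that it is harmful without measuring any channel. Can a whole Poisson field form a guard zone in this way, how well, and which threshold $M$ serves the purpose best?

We answer these questions in terms of the time $T$ for which positions stay fixed. The difficulty is that all nodes share one feedback signal, so the nodes not yet identified act as noise for the others. As learning proceeds this noise falls, which speeds up the learning. This effect improves the exponent when $M=1$, and we show that it does not when $M\ge2$.

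### 1.1 Related Work

Overheard primary feedback has been used to control secondary access in [2], [3]. Noam and Goldsmith [4] learn the null space of an interference channel from one-bit observations. Tsakmalis, Chatzinotas and Ottersten [5] learn the interference gains of finitely many centrally controlled users from ACK/NACK messages. These two works are the closest in aim. They estimate a finite-dimensional channel, whereas we minimize queueing delay against an infinite field, with a converse over all protocols.

Exclusion regions based on known distances are analyzed in [6]. For Aloha, static Poisson configurations are known to cause infinite mean delays and unstable queues [7], [8]. In our setting low mobility becomes an advantage.

Several of our tools have precedents. Eliminating coordinates by random probing is used for sparse linear bandits on the hypercube [9], and the exponent $(\alpha-2)/(2\alpha)$ is what that theory suggests for power-law coefficients and constant noise. Counting the positive tests that contain an item is standard in group testing [10]. Our converse is a Poisson version of Assouad's coordinatewise method. To our knowledge, the delay laws below and their dependence on $M$ are new.

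### 1.2 Contribution

Under the assumptions of Sections 2 and 3, we obtain the following.

- Adapting a common access probability cannot make the added delay vanish (Proposition 1).
- With $M=1$ or full feedback, we determine the minimum added delay up to constant factors, uniformly in the noise level (Theorem 1).
- With $2\le M\le\infty$, we determine it up to a factor $(\ln T)^{(\alpha-2)/(2\alpha)}$ (Theorem 2). Without noise, its exponent is strictly worse than for $M=1$.

## 2 System Model

### 2.1 Network Topology

We use the network of [1] with infinite cell radius. The primary receiver is at the origin, and its transmitter is at distance $d_p$ and has power $P_1$. Packets arrive as a Bernoulli process of rate $\lambda\in(0,1)$. The queue starts empty, has size $Q_t$ at the start of slot $t$, and transmits whenever $Q_t>0$. A packet that arrives in slot $t$ can be served from slot $t+1$.

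The secondary transmitters form a Poisson point process (PPP) of intensity $\lambda_s$ in $\mathbb R^2$. They are saturated, have power $P_2$, and have link distance $d_s$. Time is divided into known *blocks* of $T$ slots, and the PPP is redrawn independently for each block. The case $T=1$ is the mobility model of [1].

### 2.2 Feedback Based Protocol Model

In each block, node $i$ has an independent uniform mark $U_i\in[0,1]$. The mark serves as its identifier and as the source of its private coin tosses.

A *protocol* chooses in slot $t$ a measurable set $A_t\subseteq[0,1]$, as a function of the feedback so far and of common randomness. Node $i$ transmits if and only if $U_i\in A_t$. We write $q_t$ for the Lebesgue measure of $A_t$. This definition allows unlimited memory and coordination through identifiers. It excludes location information and local channel measurements.

We consider two kinds of feedback.

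- *Threshold $M$*, where $1\le M\le\infty$. In every slot the nodes learn which of $Q_t=0$, $1\le Q_t\le M$ and $Q_t>M$ holds. This is the signal of [1], but we do not prescribe the reaction to it. The case $M=\infty$ is busy/idle sensing.
- *Full feedback.* The nodes learn all past primary arrivals and transmission outcomes.

## 3 Physical Model and Performance Metrics

Fading is Rayleigh and independent across links and slots. The noise power is $\sigma^2$ and the SINR threshold is $\theta$. Put
$$\delta=2/\alpha,\qquad \eta=\theta\sigma^2d_p^\alpha/P_1,\qquad \mu=e^{-\eta}.$$

### 3.1 Primary Service Rate

Give a node at distance $r_i$ from the origin the *weight*
$$w_i=\ln\big(1+\theta(P_2/P_1)(d_p/r_i)^\alpha\big).$$
Averaging over fading, a primary transmission succeeds with probability
$$\mu_t=e^{-\eta-W(A_t)},\qquad W(A)=\sum_{i:U_i\in A}w_i. \tag{1}$$
The pairs $(w_i,U_i)$ form a PPP $\Phi$ with intensity $\nu(dw)\,du$, where
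$$\nu((x,\infty))=\beta(e^x-1)^{-\delta},\qquad \beta=\pi\lambda_sd_p^2(\theta P_2/P_1)^\delta. \tag{2}$$
On $(0,1]$, the density of $\nu$ is within constant factors of $x^{-1-\delta}$. The total weight is almost surely finite.

### 3.2 Throughput of the Secondary Network

For a fixed set of measure $q$, the active nodes form a PPP of intensity $q\lambda_s$. By [1, Sec. 3] and the ergodic theorem, their throughput per unit area is almost surely proportional to $qe^{-q/q^*}$, where
$$q^*=\frac{\operatorname{sinc}\delta}{\pi\lambda_s\theta^\delta d_s^2}.$$
The single primary transmitter does not affect this spatial average. The formula also applies to $A_t$, since given the past only finitely many sets can occur in a block. The throughput, normalized by its maximum, is therefore
$$\varphi(q)=(q/q^*)e^{1-q/q^*}.$$

Write $\langle Y\rangle=(nT)^{-1}\sum_{t<nT}\mathbb E Y_t$ for an average over the first $n$ blocks. All limits of such averages are taken as $n\to\infty$. The secondary throughput is $S=\liminf\langle\varphi(q)\rangle$.

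### 3.3 Primary Average Delay

We define
$$D=\lambda^{-1}\limsup\langle Q+\mathbf 1\{Q>0\}\rangle .$$
For a stable queue this is the delay $\bar Q/\lambda+1/\bar\mu$ of [1]. Without interference it equals $D_0=(1-\lambda)/(\mu-\lambda)+1/\mu$.

Given a throughput target $s$, let $\Delta_M(T)$ be the infimum of $D-D_0$ over protocols with threshold $M$ feedback and $S\ge s$. Define $\Delta_{\rm full}(T)$ in the same way.

Throughout we assume that, for some $\gamma>0$,
$$q^*<1,\qquad \mu\ge\lambda+\gamma,\qquad 1-\lambda/\mu+\gamma\le s\le1-\gamma. \tag{3}$$
Targets up to $1-\lambda/\mu$ can be met in idle slots alone, with no added delay. The positive constants $c,C,T_0$ depend only on $\lambda,\alpha,\beta,q^*,\gamma$, and may change from line to line. In particular, they do not depend on $\eta$, $M$ or $T$.

## 4 Analysis of the Primary Queue and Delay

Let $Q_t^0$ be the queue without interference. We drive both queues with the same arrivals and the same uniform service variables, which are compared with $\mu$ and $\mu_t$ respectively. Then $Q^0_t\le Q_t$, and $Q^0$ is independent of the secondary nodes. Put
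$$X_t=Q_t-Q^0_t,\qquad \ell_t=(\mu-\mu_t)\mathbf 1\{Q_t>0\},\qquad \rho_t=q_t\mathbf 1\{Q_t>0\}.$$
Thus $\ell_t$ is the probability of a loss caused by the secondary nodes.

**Lemma 1.** *For every protocol:*

*(a) $\limsup\langle X\rangle\le\lambda(D-D_0)\le2\limsup\langle X\rangle$, and $\langle\ell\rangle\le\langle X\rangle+o(1)$.*

*(b) If the secondary nodes are silent whenever $Q_t>m$, then $\langle X\rangle\le m\langle\ell\rangle/\gamma+o(1)$.*

*(c) If $S\ge s$, then $\liminf\langle\rho\rangle\ge\rho_0:=\gamma q^*/e$.*

*Proof.* See Appendix A.

The protocol of [1] belongs to the following class.

**Proposition 1.** *Suppose that in every slot all nodes toss fresh independent coins with a common probability, which may depend on the full feedback. If $S\ge s$, then $D-D_0\ge c$ for every $T$.*

*Proof.* See Appendix A.

## 5 Primary Delay Optimization with Secondary Throughput Constraints

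### 5.1 A Retirement Protocol

A *busy period* is a maximal run of slots with $Q_t>0$. In its first slot the queue holds exactly one packet, and we use this slot as a *test*. The test raises an *alarm* according to one of two rules.

- *Congestion rule* (threshold $M=1$): the queue exceeds one in the next slot.
- *Sensing rule* (any $M$): the next slot is busy.

By (1), the alarm probability given the active set $A$ is
$$b_1\big(b+1-e^{-W(A)}\big). \tag{4}$$
For the congestion rule, $b_1=\lambda\mu$ and $b=e^\eta-1\le C\eta$. For the sensing rule, $b_1=(1-\lambda)\mu$ and $b=1/b_1-1\le C$. In both cases $b_1\ge c$.

Set
$$w_*=\max\{\sqrt{b/T},\,T^{-1/(1+\delta)}\},\qquad \varepsilon=w_*^{1-\delta}.$$
Let $N=2^K$ be the least power of two with $N\ge T(b+\varepsilon)$. For $T\ge T_0$ we have $K\ge1$. Fix constants $m\in\mathbb N$ and $\tau\ge2$ with
$$\sum_{j\ge m}e^{-\gamma^2j/2}\le\gamma/2,\qquad \sum_{j\ge0}e^{-2(\tau+j)}\le1-\sqrt{q^*}.$$
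For $1\le k\le K$ put $n_k=2^k$, $\tau_k=\tau+K-k$ and $z_k=\sqrt{\tau_k/n_k}$. Define
$$p_1=q^*,\qquad p_{k+1}=\frac{p_k}{\mathbb P[\mathrm{Bin}(n_k,p_k)\le n_k(p_k+z_k)]}.$$
By Hoeffding's inequality the denominator is at least $1-e^{-2\tau_k}$. Hence $q^*\le p_k\le\sqrt{q^*}<1$ for all $k\le K+1$.

Each block starts in stage 1 with no node retired, and proceeds as follows.

1. In idle slots, every node transmits with probability $q^*$.
2. In the first $m$ slots of each busy period that begins in the block, every unretired node transmits with probability $p_k$, where $k$ is the current stage. In all other busy slots, all nodes are silent.
3. Stage $k\le K$ ends with the busy period that raises its $n_k$-th alarm. A node then retires if it transmitted in more than $n_k(p_k+z_k)$ of these $n_k$ alarmed tests. Stage $K+1$ lasts until the block ends.

Apart from the public stage information, a node stores one counter and one bit. For any fixed feedback history, the unretired marks in stage $k$ have measure $q^*/p_k$. Therefore $q_t=q^*$ in every slot that is not silent.

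**Lemma 2.** *For $T\ge T_0$ and either alarm rule, the retirement protocol has $S\ge s$ and $D-D_0\le C\varepsilon$.*

*Proof.* See Appendix B.

### 5.2 An Information Bound

The *past* of a block consists of the common randomness and everything that happened before the block. An *observer* of the block is a discrete random variable computed from the past, the block's arrivals and transmission outcomes, and independent randomness. Together with the past, it must determine the busy slots and the sets $A_t$ of the block.

Given the past and $\Phi$, let $I_i$ be the Fisher information of the observer about $w_i$, with all other weights and all marks held fixed. Let $\mathcal I(w)$ be the average over the first $n$ blocks of
$$\mathbb E\sum_{i:w_i\le w}w_i^2I_i .$$

**Lemma 3.** *There is a constant $c_0\in(0,1]$ with the following property. If $\langle\rho\rangle\ge\rho_0/2$, $0<w\le c_0$ and $w^\delta\mathcal I(w)\le c_0$, then $\langle\ell\rangle\ge c\,w^{1-\delta}$.*

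*Proof.* See Appendix C.

**Lemma 4.** *Let $0<w\le1$ and $T\ge3$.*

*(a) With full feedback, there is an observer with*
$$\mathcal I(w)\le CT\min\{w,\;w^{2-\delta}/\eta\},$$
*where the minimum is $w$ if $\eta=0$.*

*(b) With threshold $M\ge2$, there is an observer with*
$$\mathcal I(w)\le CT\big(w^{2-\delta}+w\,\langle\ell+X\rangle\ln T\big)+Cw .$$

*Proof.* See Appendix D.

### 5.3 Case with Threshold One or Full Feedback

**Theorem 1.** *Assume (3) and $T\ge T_0$. Then*
$$c\,R(T)\le\Delta_{\rm full}(T)\le\Delta_1(T)\le C\,R(T),\qquad R(T)=T^{-\frac{\alpha-2}{\alpha+2}}+\Big(\frac\eta T\Big)^{\frac{\alpha-2}{2\alpha}}.$$

*Proof.* See Appendix E.

**Remark 1.** A guard zone of radius $r$ leaves a mean total weight of order $r^{2-\alpha}$. Theorem 1 therefore says that the feedback is worth as much as a guard zone with radius of order $\min\{T^{1/(\alpha+2)},(T/\eta)^{1/(2\alpha)}\}$.

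### 5.4 Case with a Larger Threshold or No Congestion Signal

**Theorem 2.** *Assume (3), $T\ge T_0$ and $2\le M\le\infty$. Then*
$$c\,(T\ln T)^{-\frac{\alpha-2}{2\alpha}}\le\Delta_M(T)\le\Delta_\infty(T)\le C\,T^{-\frac{\alpha-2}{2\alpha}}.$$

*Proof.* See Appendix E.

**Remark 2.** Without noise, a queue of size two proves that a secondary node has caused a loss. Threshold one reveals this event. Under a larger threshold, an isolated loss is indistinguishable from an extra arrival. The nodes could jam the primary to expose it, but Theorem 2 shows that this gains at most a logarithmic factor.

**Remark 3.** For fixed $\eta>0$, the two theorems give $\Delta_M(T)=\Theta(T^{-(\alpha-2)/(2\alpha)})$ for every $M$. We do not determine whether the logarithm in Theorem 2 is needed when $\eta=0$.

## 6 Numerical Illustration

The table gives the exponent $a$ for which the minimum added delay is $T^{-a+o(1)}$.

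| Setting | $\alpha=3$ | $\alpha=4$ | $\alpha=6$ |
|---|---|---|---|
| $\eta=0$, with $M=1$ or full feedback | $1/5$ | $1/3$ | $1/2$ |
| $\eta=0$, with $M\ge2$ | $1/6$ | $1/4$ | $1/3$ |
| Fixed $\eta>0$, with any of these feedbacks | $1/6$ | $1/4$ | $1/3$ |

The parameters of [1] give $\alpha=4$, $q^*\approx0.63$ and $\eta\approx3.2\times10^{-4}$. The first term of $R(T)$ is then the larger one until $T=\eta^{-3}\approx3\times10^{10}$. These figures compare orders only, as we have not optimized the constants.

## 7 Conclusions

In the fixed-power, infinite-plane model, a queue signal lets location-blind secondary nodes keep any fixed fraction below one of their maximum Aloha throughput while the added primary delay vanishes as $T$ grows. We found the optimal order of this delay for threshold one and for full feedback, and its exponent for all other thresholds. Without noise, threshold one is polynomially better than every larger threshold. Finite cells, adaptive powers and continuous motion are not covered by our results.

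## Appendix A: Proofs of Lemma 1 and Proposition 1

The stationary law of $Q^0$ satisfies [1, Sec. 6.2]
$$\mathbb E Q^0=\frac{\lambda(1-\lambda)}{\mu-\lambda},\qquad \mathbb P[Q^0>0]=\frac\lambda\mu,\qquad \mathbb P[Q^0\ge2]=\frac{\lambda^2(1-\mu)}{(1-\lambda)\mu^2}\le C\eta. \tag{5}$$
The law of $Q_t^0$ increases stochastically to the stationary law, because the queue starts empty.

*(a)* The bounds on $D-D_0$ follow from $0\le\mathbf 1\{Q_t>0\}-\mathbf 1\{Q^0_t>0\}\le X_t$. If $Q_t>0$ and the service variable lies in $(\mu_t,\mu]$, then $X_{t+1}\ge1$. Hence $\mathbb E\ell_t\le\mathbb EX_{t+1}$. Only the last term of $\langle\ell\rangle$ is left unmatched, and it is at most $1/(nT)$.

*(b)* The function $f(x)=x(x+1-2\lambda)$ is nonnegative on the nonnegative integers. A direct computation gives
$$\mathbb E[f(Q_{t+1})-f(Q_t)]=2\,\mathbb E\big[\lambda(1-\lambda)-(\mu-\lambda)Q_t+Q_t\ell_t\big].$$
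Summing over $t$ and using $Q_t\ell_t\le m\ell_t$ gives $(\mu-\lambda)\langle Q\rangle\le\lambda(1-\lambda)+m\langle\ell\rangle$. Now subtract $\langle Q^0\rangle$ and use (5).

*(c)* We have $\varphi(q)\le\min\{1,eq/q^*\}$, so
$$\langle\varphi(q)\rangle\le\langle\mathbf 1\{Q^0=0\}\rangle+(e/q^*)\langle\rho\rangle.$$
Apply (3) and (5). ∎

For Proposition 1, use (2) to choose $x>0$ such that, with probability at least $1-\rho_0/2$, some weight in a block exceeds $x$. On this event, averaging over the fresh coins shows that the conditional mean of $\ell_t$ is at least $\mu(1-e^{-x})\rho_t$. Since $\rho_t\le1$,
$$\langle\ell\rangle\ge\mu(1-e^{-x})(\langle\rho\rangle-\rho_0/2).$$
Parts (a) and (c) of Lemma 1 finish the proof. ∎

## Appendix B: Proof of Lemma 2

**Step 1: regularity of the weights.** Put $y_i=1-e^{-w_i}$ and
$$\Lambda=\sup_{y>0}\,y^{\delta-1}\sum_i\min\{y_i,y\}.$$
Taking $y=1$ shows that $\sum_iy_i\le\Lambda$. We claim that $\mathbb Ee^{r\Lambda}<\infty$ for all $r>0$.

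Let $Z_j=2^j\sum_i\min\{y_i,2^{-j}\}$. Then $\Lambda\le2\sup_{j\ge0}2^{-j\delta}Z_j$. By (2), the mean number of nodes with $y_i>x$ is at most $\beta x^{-\delta}$. Hence $\mathbb EZ_j\le\beta'2^{j\delta}$, where $\beta'=\beta/(1-\delta)$.

The summands of $Z_j$ lie in $[0,1]$, so the exponential formula for a PPP gives $\mathbb Ee^{rZ_j}\le\exp((e^r-1)\mathbb EZ_j)$. Therefore
$$\mathbb P[\Lambda>2x]\le\sum_{j\ge0}\exp\big(-2^{j\delta}(rx-(e^r-1)\beta')\big).$$
For large $x$ this is $O(e^{-rx})$. Since $r$ is arbitrary, the claim follows.

**Step 2: one stage.** Condition on the past and on the weights, but not on the coins. Continue the block indefinitely with the same nodes, so that every stage is defined. This can only increase the losses that we count.

Let $\mathcal R_k$ be the set of unretired nodes in stage $k$, which is almost surely nonempty. Put
$$F_k=1-\prod_{i\in\mathcal R_k}(1-p_ky_i),\qquad L_k=\sum_{i\in\mathcal R_k}y_i\ge F_k,$$
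and let $s_k$ be the conditional mean of $L_k$.

Given $\mathcal R_k$, the tests of stage $k$ are independent and identically distributed. By (4), each raises an alarm with probability $b_1(b+F_k)$. The counter of a node $i\in\mathcal R_k$ is therefore $\mathrm{Bin}(n_k,p_{k,i})$, where $p_{k,i}$ is the probability that it transmitted given an alarm. Bayes' rule gives
$$p_{k,i}-p_k=\frac{p_k(1-p_k)\,y_i\prod_{j\in\mathcal R_k\setminus\{i\}}(1-p_ky_j)}{b+F_k}.$$
Since $q^*\le p_k\le\sqrt{q^*}$, the product is at least $e^{-C\Lambda}$. Thus
$$p_{k,i}-p_k\ge 2z_k\,y_i/Y_k,\qquad Y_k=Ce^{C\Lambda}z_k(b+L_k).$$

Suppose $v=y_i/Y_k\ge1$. Then $p_{k,i}-p_k-z_k\ge vz_k$. By Hoeffding's inequality, node $i$ remains unretired with probability at most $e^{-2\tau_kv^2}\le1/v$. Consequently the mean of $L_{k+1}$ given $\mathcal R_k$ is at most
$$\sum_i\min\{y_i,Y_k\}\le\Lambda Y_k^{1-\delta}.$$
Jensen's inequality now gives
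$$s_{k+1}\le\Gamma\,\big(z_k(b+s_k)\big)^{1-\delta},\qquad \Gamma=Ce^{C\Lambda}. \tag{6}$$

**Step 3: the recursion.** Put $h(z)=\max\{bz,z^{1/\delta}\}$ and $z_{K+1}=z_K$. Let
$$B=\max\big\{1,\ \Lambda,\ (2^{1+1/\delta}\Gamma)^{1/\delta}\big\}.$$
Step 1 gives $\mathbb EB\le C$. We claim that
$$s_k\le B\,h(z_k)^{1-\delta},\qquad 1\le k\le K+1. \tag{7}$$
For $k=1$ this holds because $s_1\le\Lambda$ and $z_1\ge1$.

For the induction step, note that $bz\le h(z)$ and $z\,h(z)^{1-\delta}\le h(z)$. Also $z_k\le2z_{k+1}$, so $h(z_k)\le2^{1/\delta}h(z_{k+1})$. Then (6) yields
$$s_{k+1}\le\Gamma\big(2B\,h(z_k)\big)^{1-\delta}\le2^{1+1/\delta}\,\Gamma B^{1-\delta}h(z_{k+1})^{1-\delta}\le B\,h(z_{k+1})^{1-\delta}.$$

**Step 4: the losses.** Given $\mathcal R_k$, stage $k\le K$ contains on average $n_k/(b_1(b+F_k))$ busy periods. Each has at most $m$ active slots, and each such slot has conditional mean loss $\mu F_k$. The conditional mean of $\sum\ell_t$ over the block is therefore at most
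$$\frac m{b_1}\sum_{k=1}^Kn_k\min\{1,s_k/b\}+Ts_{K+1}, \tag{8}$$
where the minimum is 1 if $b=0$.

We have $N\ge Tb$ and $N\ge T\varepsilon\ge w_*^{-2\delta}$. Hence $h(z_K)\le Cw_*$, and by (7) the last term of (8) is at most $CBT\varepsilon$.

If $b\le\varepsilon$, the sum in (8) is at most $2N\le8T\varepsilon$.

If $b>\varepsilon$, then $N\le4Tb$. We also have
$$\min\{1,s_k/b\}\le B\,z_k^{1-\delta}b^{-\delta}.$$
This is immediate from (7) when $h(z_k)=bz_k$. Otherwise it follows from (7) and $\min\{1,x\}\le x^\delta$. The sum in (8) is then at most
$$Bb^{-\delta}\sum_{j\ge0}(2^{-j}N)^{\frac{1+\delta}2}(\tau+j)^{\frac{1-\delta}2}\le CBT\,(b/T)^{\frac{1-\delta}2}\le CBT\varepsilon .$$

Averaging over the weights gives $\langle\ell\rangle\le C\varepsilon$. The queue is at most $m$ in the first $m$ slots of a busy period. Lemma 1(a) and (b) therefore give $\limsup\langle X\rangle\le C\varepsilon$ and $D-D_0\le C\varepsilon$.

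**Step 5: the throughput.** A silent slot $t$ is either among the first $m$ slots of its block, or satisfies $Q_{t-r}>0$ for all $0\le r\le m$. In the second case, either $X_{t-r}\ge1$ for one of these $r$, or the current busy period of $Q^0$ began $j\ge m$ slots earlier.

For a given $j$, the last event requires a sum of $j$ independent increments in $[-1,1]$, each of mean at most $-\gamma$, to be nonnegative. This has probability at most $e^{-\gamma^2j/2}$. All other slots have $\varphi(q_t)=1$, so
$$1-S\le m/T+\gamma/2+(m+1)C\varepsilon .$$
This is at most $\gamma$ for $T\ge T_0$, and (3) gives $S\ge s$. ∎

## Appendix C: Proof of Lemma 3

We use the Mecke equation [11, Thm. 4.1]. For nonnegative measurable $f$,
$$\mathbb E\sum_if(w_i,U_i,\Phi)=\iint\mathbb Ef\big(v,u,\Phi\cup\{(v,u)\}\big)\,\nu(dv)\,du .$$

Fix a block and condition on its past, which is independent of $\Phi$. Define
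$$G(u)=\frac1T\sum_{t\text{ in the block}}\mathbf 1\{Q_t>0,\ u\in A_t\}\in[0,1].$$
This is a function of the observer.

Add a node $(v,u)$ to $\Phi$. Given $\Phi$, let $\psi(v,u)$ be the mean of $G(u)$, and let $I(v,u)$ be the Fisher information about $v$. A node of weight zero has no effect, so $\bar\rho:=\mathbb E\int\psi(0,u)\,du$ is the block average of $\mathbb E\rho_t$.

The probabilities of the block's outcomes are polynomials in $e^{-v}$, with a fixed support for $v>0$. The derivative $\partial_v\psi$ is the covariance of $G(u)$ with the score. Hence $|\partial_v\psi|\le\sqrt{I(v,u)}$, and for $v\le w$,
$$\psi(v,u)\ge\psi(0,u)-\int_0^w\sqrt{I(x,u)}\,dx .$$

Let $\nu'$ be the density of $\nu$. By the Cauchy–Schwarz inequality and the Mecke equation,
$$\mathbb E\int_0^1\!\!\int_0^w\sqrt{I(x,u)}\,dx\,du\le\Big(\int_0^w\frac{dx}{x^2\nu'(x)}\Big)^{1/2}\mathcal J^{1/2}\le C\sqrt{w^\delta\mathcal J},$$
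where $\mathcal J=\mathbb E\sum_{w_i\le w}w_i^2I_i$.

Put $a(w)=\int_0^wv\,\nu(dv)$, which is of order $w^{1-\delta}$. A second use of the Mecke equation gives
$$\mathbb E\sum_{w_i\le w}w_iG(U_i)\ge a(w)\big(\bar\rho-C\sqrt{w^\delta\mathcal J}\big). \tag{9}$$

Let $W_w(A)$ be the part of $W(A)$ that comes from weights at most $w$. The inequality $1-e^{-x}\ge x-x^2/2$ gives
$$\ell_t\ge\mu\big(\mathbf 1\{Q_t>0\}W_w(A_t)-W_w([0,1])^2\big).$$
The block average of the first term in the bracket has mean equal to the left side of (9). For the second term,
$$\mathbb EW_w([0,1])^2=a(w)^2+\int_0^wv^2\nu(dv)\le Cw^{2-2\delta}.$$
Averaging over the past and over the blocks, and using the concavity of the square root, we obtain
$$\langle\ell\rangle\ge\mu\,a(w)\Big(\langle\rho\rangle-C\sqrt{w^\delta\mathcal I(w)}-Cw^{1-\delta}\Big).$$
For small $c_0$, the bracket is at least $\rho_0/4$. ∎

## Appendix D: Proof of Lemma 4

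Condition on the past and on $\Phi$. Put
$$V=\sum_{w_i\le w}w_i^2,\qquad \omega=\min\{w,V/\eta\},$$
with $\omega=w$ if $\eta=0$. Then $\mathbb EV\le Cw^{2-\delta}$ and $\eta\omega\le V$. For every set $A$,
$$\sum_{i:\,w_i\le w,\ U_i\in A}\frac{w_i^2}{\eta+W(A)}\le\omega. \tag{10}$$

Each observer below is revealed in successive steps. Only finitely many slots depend on $w_i$, so the scores of the steps are bounded martingale differences. Their conditional Fisher informations therefore add. We call $\sum_{w_i\le w}w_i^2\times(\text{conditional information about }w_i)$ the *contribution* of a step.

**(a)** Reveal every arrival and every transmission outcome. Arrivals and idle slots contribute nothing. A success probability $e^{-x}$ carries information $1/(e^x-1)\le1/x$ about $x$. By (10), a busy slot contributes at most $\omega$. Thus $\mathcal I(w)\le T\,\mathbb E\omega$, which proves (a).

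**(b)** The observer knows the queue size at the start of each step. If it is 0 or at least 2, one slot is revealed as in (a). If it is 1, a *hidden phase* begins, and lasts until the queue reaches 0 or 3. The observer then learns the duration and the exit state. If the exit state is 3, it also learns the time of the last move from 1 to 2.

A phase that is unfinished at the end of the block is completed in a fictitious continuation without interference. Since $M\ge2$, the feedback is constant during a phase. The observer therefore determines all the feedback, as required.

*Revealed slots.* We have $\mathbf 1\{Q_t\ge2\}\le\mathbf 1\{Q_t^0\ge2\}+X_t$. Since $Q^0$ is independent of $\Phi$, (5) shows that slot $t$ contributes in unconditional mean at most
$$\mathbb E[\omega\mathbf 1\{Q_t\ge2\}]\le C\,\mathbb EV+w\,\mathbb EX_t. \tag{11}$$

*Structure of a hidden phase.* Number its slots $1,2,\dots$. Given the history at its start, the sets $A_1,A_2,\dots$ that it will use are fixed. Put $x_j=\eta+W(A_j)$ and $\ell_j=\mu-e^{-x_j}$. In slot $j$ the queue moves down, moves up or stays with probabilities
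$$\pi_j^-=(1-\lambda)e^{-x_j},\qquad \pi_j^+=\lambda(1-e^{-x_j}),\qquad \pi^0_j=1-\pi_j^--\pi_j^+ .$$
With $\kappa=\min\{\lambda,1-\lambda\}$, we have $\kappa\le\pi_j^0\le1-\kappa$.

From either state, the phase ends within two slots with probability at least $\kappa^2/2$. To see this, note that one of $\pi_j^\pm$ is at least $\kappa/2$. If that move exits, we are done. If not, moving or staying places the queue in either state with probability at least $\kappa/2$ each, and $\pi_{j+1}^-+\pi_{j+1}^+\ge\kappa$. The duration thus has a geometric tail, uniformly in $(x_j)$.

Let $g_j$ be the probability that the phase is running with queue size 1 at the start of slot $j$. Put $H_{tj}=\prod_{t<r<j}\pi_r^0$. An exit to 0 in slot $j$ has probability $g_j\pi_j^-$. An exit to 3 in slot $j$, with last move from 1 to 2 in slot $t<j$, has probability $g_t\pi_t^+H_{tj}\pi_j^+$.

*Masking.* We claim that
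$$|\partial g_j/\partial x_r|\le Cj\,g_j\qquad(r<j). \tag{12}$$
Write $g_j$ as a sum over paths in $\{1,2\}$. The logarithmic derivatives of $\pi_r^-$ and $\pi_r^0$ are at most $1/\kappa$ in absolute value. So the paths that do not move up in slot $r$ account for at most $g_j/\kappa$.

Consider a path that moves up in slot $r$. Differentiation replaces its factor $\pi_r^+$ by a number at most 1. The path next moves down in some slot $r'<j$. Replace both moves by stays. The result is another path counted in $g_j$, and its probability is at least $\kappa^2$ times the differentiated weight. For each $r'$ this map is injective. These paths therefore account for at most $jg_j/\kappa^2$, which proves (12).

*Contribution of a hidden phase.* Fix a node $i$ and put $\chi_r=\mathbf 1\{U_i\in A_r\}$, so that $\partial/\partial w_i=\sum_r\chi_r\,\partial/\partial x_r$. Terms with $\chi_r=0$ are omitted below. By (12), the score of an exit to 0 in slot $j$ is at most $Cj^2$ in absolute value. The score of the outcome $(t,j)$ is at most
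$$Cj^2+\frac{\chi_t}{e^{x_t}-1}+\frac{\chi_j}{e^{x_j}-1}$$
in absolute value.

The duration has a bounded fourth moment, and $\pi_r^+/(e^{x_r}-1)^2\le1/x_r$. The information about $w_i$ is therefore at most
$$C+3\sum_{t<j}g_tH_{tj}\Big(\frac{\chi_t\pi_j^+}{x_t}+\frac{\chi_j\pi_t^+}{x_j}\Big).$$
Multiply by $w_i^2$, sum over $w_i\le w$ and apply (10). Then use $\sum_{j>t}H_{tj}\le1/\kappa$ and $g_tH_{tj}\le g_j/\kappa$. The phase contributes at most
$$CV+3\omega\sum_{t<j}g_tH_{tj}(\pi_j^++\pi_t^+)\le CV+C\omega\sum_jj\,g_j\pi_j^+ .$$

Now $\pi_j^+\le\eta+\ell_j$, $\eta\omega\le V$ and $\omega\le w$. Split the last sum at $j=C\ln T$ and use the geometric tail of $g_j$. The contribution is at most
$$CV+Cw\Big(\ln T\sum_jg_j\ell_j+\frac1T\Big). \tag{13}$$
The sum $\sum_jg_j\ell_j$ is at most the conditional mean of the total loss during the phase. At most $T$ phases start in a block, and they are disjoint. Adding (11) and (13) and averaging proves (b). ∎

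## Appendix E: Proofs of Theorems 1 and 2

The middle inequalities hold because a protocol can ignore part of its feedback. The upper bounds are Lemma 2, with the congestion rule for Theorem 1 and the sensing rule for Theorem 2. Here we use
$$\frac{1-\delta}2=\frac{\alpha-2}{2\alpha},\qquad \frac{1-\delta}{1+\delta}=\frac{\alpha-2}{\alpha+2}.$$

For the lower bounds, take any protocol with $S\ge s$. By Lemma 1(c), $\langle\rho\rangle\ge\rho_0/2$ for all large $n$. Let $c_1>0$ be a small constant.

*Theorem 1.* Put
$$w=c_1\max\{\sqrt{\eta/T},\,T^{-1/(1+\delta)}\}.$$
Lemma 4(a) gives
$$w^\delta\mathcal I(w)\le CT\min\{w^{1+\delta},w^2/\eta\}\le Cc_1 .$$
For small $c_1$, Lemma 3 applies. With Lemma 1(a), it gives $D-D_0\ge cw^{1-\delta}\ge cR(T)$.

*Theorem 2.* Put $w=c_1(T\ln T)^{-1/2}$. If $\lambda(D-D_0)\ge w^{1-\delta}$, there is nothing to prove. Otherwise Lemma 1(a) gives $\langle\ell+X\rangle\le2w^{1-\delta}$ for all large $n$. By Lemma 4(b),
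$$w^\delta\mathcal I(w)\le CTw^2\ln T+Cw^{1+\delta}\le Cc_1 .$$
For small $c_1$, Lemma 3 and Lemma 1(a) again give $D-D_0\ge cw^{1-\delta}$. ∎
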